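\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\repu}{\operatorname{RePU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dx}{\,\mathrm{d}}

\title{The rate of $\mathcal{C}^k$-approximation by rational functions across analytic interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, the degree that a rational function of several variables needs to approximate a function with a kink along an analytic graph in the $\mathcal{C}^k$-norm. For accuracy $e^{-L}$, this degree is $L^2$, as in Newman's theorem, times the least degree of an algebraic hypersurface that passes within $e^{-\Theta(L)}$ of every point of the interface. In two variables we deduce that the best error in degree $n$ is $\exp(-\Theta(n^{2/5}))$ for almost every analytic interface, and that every analytic interface admits the error $\exp(-cn^{2/5})$ for infinitely many $n$. For almost every power law interface in $d$ variables, the exponent is $d/(3d-1)$.
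\end{abstract}

\section{Introduction}
Rational functions have become a common ingredient of machine learning models, where they serve as trainable activations \cite{BNT} and as layers of symbolic regression networks \cite{ParFam}. Their advantage over polynomials shows at singularities. Newman \cite{Newman} proved that approximating $|t|$ on $[-1,1]$ within $e^{-L}$ takes a rational function of degree of order $L^2$, whereas a polynomial needs degree of order $e^L$. In one variable, the resulting error $\exp(-c\sqrt n)$ in degree $n$ persists for all continuous piecewise analytic functions, and even the best constant $c$ is known, see \cite{Vyacheslavov} and \cite[Theorem 12.1]{Gauss}.

Much less is known in several variables. DeVore and Yu \cite{DeVoreYu} obtain algebraic rates on Sobolev classes, and Telgarsky \cite{Telgarsky} approximates ReLU networks by composing Newman's functions. Boull\'e, Herremans and Huybrechs \cite{BHH} prove root-exponential convergence for singularities along a straight edge and give a numerical scheme for singularities on algebraic curves. Derivatives enter in the work of Holler and Morina \cite{HM}. Motivated by physical law learning, they approximate the rectified quadratic unit in the $\mathcal C^1$-norm faster than any power of the degree, and transfer this to spline networks and H\"older functions. They leave open how far the degree can be lowered, what happens in $\mathcal C^k$, and how non-rational activations can be exploited.

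We study these questions for the basic singular function of several variables,
\begin{equation}\label{eq:f}
f(x,y)=f_0(x,y)+f_1(x,y)\,\repu_p\bigl(y-\gamma(x)\bigr),\qquad \repu_p(t)=\max(t,0)^p,
\end{equation}
where $x\in\R^{d-1}$, $y\in\R$, and $f_0,f_1,\gamma$ are analytic. A continuous piecewise analytic function has this form near a generic point of an interface between two pieces. Replacing $\gamma$ by a polynomial of degree $\mathcal O(L)$ and composing with Newman's function gives uniform accuracy $e^{-L}$ in degree $\mathcal O(L^3)$. Restriction to a line shows that degree of order $L^2$ is necessary. Hence the best uniform error lies between $\exp(-Cn^{1/2})$ and $\exp(-cn^{1/3})$. It turns out that for a typical plane curve neither exponent is correct.

The reason is that a plane algebraic curve of degree $m$ has about $m^2/2$ parameters, so degree $\sqrt L$ might suffice to follow the interface within $e^{-L}$. Three difficulties stand between this count and a proof. A polynomial that is small on the interface need not vanish near every point of it. An algebraic curve that does follow the interface may have many other branches crossing it, and then the sign of its equation does not tell the two sides apart. Finally, a lower bound has to cover all rational functions, not only compositions. We handle all three by working with plurisubharmonic functions and returning to polynomials through weighted Bergman kernels. This tool is due to Demailly \cite{Demailly}, and the construction of algebraic hypersurfaces from plurisubharmonic functions goes back to Bombieri \cite{Bombieri}.

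\paragraph{Contributions.}
Our main result, Theorem \ref{thm:main}, holds for every analytic $\gamma$, in every dimension and for all $k<p$. The least degree $N_k(f,L)$ that gives $\mathcal C^k$-accuracy $e^{-L}$ satisfies
\[
cL^2D_\Gamma(cL)\le N_k(f,L)\le CL^2D_\Gamma(2L),
\]
where $D_\Gamma(L)$ is the least degree of an algebraic hypersurface passing within $e^{-L}$ of every point of the graph $\Gamma$ of $\gamma$. We then estimate $D_\Gamma$. Theorem \ref{thm:plane} identifies $2/5$ as the bivariate counterpart of Newman's exponent $1/2$: every analytic curve achieves it along a subsequence, and it is the exact exponent for almost every curve. For almost every power law in $d$ variables the exponent is $d/(3d-1)$, and for $\gamma(x)=e^x$ the error is $\exp(-\Theta(n^{2/5}\log^{1/5}n))$.

\paragraph{Structure of the paper.}
Section \ref{sec:aux} fixes the setting and provides three lemmas on plurisubharmonic functions. Subsection \ref{subsec:degree} proves the degree formula, Subsection \ref{subsec:plane} treats plane curves, and Subsection \ref{subsec:laws} treats explicit laws and their role in symbolic regression.

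\section{Auxiliary results}\label{sec:aux}
Let $d\ge2$, let $I\subset\R^{d-1}$ be a compact cube, $J\subset\R$ a compact interval and $K=I\times J$. A function is called analytic on a compact set if it is real analytic on a neighborhood of it. Let $\gamma$ be analytic on $I$ with values in the interior of $J$, and let $\Gamma\subset K$ be its graph. Throughout, $f$ is given by \eqref{eq:f}, where $f_0,f_1$ are analytic on $K$, $f_1$ has no zero on $\Gamma$, and $0\le k<p$ are integers. Constants $c,C>0$ may depend on these data and may change from line to line.

We write $z=(x,y)$ also for points of $\C^d$. Further, $B(z,r)$ is the closed complex ball, $\|\cdot\|_E$ is the supremum norm on $E$, and $M_u(z,r)=\sup_{B(z,r)}u$.

\begin{definition}[Rational approximation]
A rational function of degree at most $n$ is a quotient $P/Q$ of real polynomials of total degree at most $n$ with $Q>0$ on $\R^d$. We denote by $E_{n,k}(f)$ the infimum of $\|f-P/Q\|_{\mathcal C^k(K)}$ over these functions, and by $N_k(f,L)$ the least $n$ for which one of them has error at most $e^{-L}$.
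\end{definition}

Positivity of $Q$ on all of $\R^d$ is the convention of \cite{HM}. Our lower bounds only use that $Q$ has no zero on $K$.

\begin{definition}[Approximate degree of an interface]
For $L>0$, let $D_\Gamma(L)$ be the least degree of a nonzero complex polynomial that has a zero in $B(z,e^{-L})$ for every $z\in\Gamma$.
\end{definition}

A plurisubharmonic (psh) function $u\not\equiv-\infty$ on $\C^d$ is said to have \emph{growth $\nu$} if $u-\nu\log(1+|z|)$ is bounded above. The model case is $\log|P|$ with $\deg P\le\nu$. We use the following classical facts, in which $P$ is a polynomial of degree at most $n$.
\begin{itemize}
\item[(F1)] A function analytic on a compact box is approximated within $e^{-L}$ on a fixed complex neighborhood, and hence in $\mathcal C^k$, by real polynomials of degree $\mathcal O(L)$. In particular, $1\le D_\Gamma(L)\le CL$ for $L\ge1$.
\item[(F2)] (Markov, Bernstein.) For a real cube $W$ of side $r$ we have $\|\partial^\alpha P\|_W\le(2n^2/r)^{|\alpha|}\|P\|_W$. Moreover, $|P|\le C_A^n\|P\|_W$ at all complex points within distance $Ar$ of $W$.
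\item[(F3)] If $P$ has no zero in $B(z,r)$, then $|P|\le(1+s/r)^n|P(z)|$ on $B(z,s)$. This follows by factoring $P$ on lines through $z$.
\item[(F4)] If $u$ has growth $\nu$, its mean over $B(z,r)$ is at least $M_u(z,r)-C\nu$, where $C$ depends only on $d$. After rescaling, this follows from the $L^1_{\rm loc}$-compactness of the normalized Lelong class, see \cite{GZ}.
\item[(F5)] Let $\Omega\supset I$ be a product of open ellipses, $\Omega'\Subset\Omega$ and $\eta>0$. There is $\theta>0$ such that $\|F\|_{\Omega'}\le\|F\|_E^\theta$ whenever $F$ is holomorphic on $\Omega$, $|F|\le1$, and $E\subset I$ has measure at least $\eta$. This is the two-constants theorem, applied in one variable at a time.
\end{itemize}

The first lemma is a version on $\C^d$ of Demailly's approximation theorem \cite{Demailly}, with the same proof.

\begin{lemma}\label{lem:bergman}
Let $u$ have growth $\nu$ and let $R\ge1$. There is a finite sum $S=\sum_j|G_j|^2$, with polynomials $G_j$ of degree at most $\nu+d$, such that $S>0$ wherever $u>-\infty$ and
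\begin{equation}\label{eq:bergman}
c\,e^{2u(z)}\le S(z)\le Cr^{-2d}e^{2M_u(z,r)}\qquad(|z|\le R,\ 0<r\le1).
\end{equation}
The constants depend only on $d$ and $R$. For each $z'\in\C^d$ there is a polynomial $G$ of degree at most $\nu+d$ with $|G|^2\le S$ everywhere and equality at $z'$.
\end{lemma}
\begin{proof}
Consider the Hilbert space of entire functions with finite squared norm $\int|G|^2e^{-2u}(1+|z|^2)^{-2d}$. Its elements are square integrable against $(1+|z|)^{-2\nu-4d}$, so they are polynomials of degree less than $\nu+d$. Let $(G_j)$ be an orthonormal basis. Then $S(z)$ is the maximum of $|G(z)|^2$ over the unit ball of the space. This gives the last assertion and, by the sub-mean value inequality, the upper bound in \eqref{eq:bergman}.

For the lower bound we use the Ohsawa--Takegoshi theorem \cite{OT}: if $\varphi$ is psh on $\C^j$ and $g$ is holomorphic on $H=\{z_j=a\}$ with $\int_H|g|^2e^{-\varphi}<\infty$, then $g$ has an entire extension $G$ with
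\[
\int_{\C^j}|G|^2e^{-\varphi}(1+|z_j-a|^2)^{-2}\le C\int_H|g|^2e^{-\varphi},
\]
where $C$ is absolute. Let $u(z')>-\infty$. Starting from the value $1$ at $z'$, extend in one variable at a time, absorbing the earlier factors into the psh weight. This yields $G$ with $G(z')=1$ and squared norm at most $C(z')e^{-2u(z')}$, where $C(z')$ is locally bounded and independent of $u$.
\end{proof}

Note that $S$ restricts to a real polynomial of degree at most $2(\nu+d)$ on $\R^d$. We next use this polynomial to turn a psh function that dips along $\Gamma$ into a hypersurface that follows $\Gamma$.

\begin{lemma}\label{lem:extract}
Let $L$ be sufficiently large and $\Lambda\ge3L$. If $u$ has growth $\nu$ and
\[
M_u(z,e^{-3L})-M_u(z,e^{-\Lambda})\ge\Lambda\qquad\text{for all }z\in\Gamma,
\]
then $D_\Gamma(L)\le C(\nu+1)$.
\end{lemma}
\begin{proof}
By (F1) we may assume $\nu\le L$. Apply Lemma \ref{lem:bergman} to $(d+1)u$, and let $\Phi$ be the polynomial that agrees with $S$ on $\R^d$. Its degree is at most $C(\nu+1)$. Fix $z\in\Gamma$. By \eqref{eq:bergman} with $r=e^{-\Lambda}$, there is $z'\in B(z,e^{-3L})$ with $S(z')\ge ce^{2\Lambda}\Phi(z)$. Choose $G$ with $|G|^2\le S$ and equality at $z'$.

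Suppose that $\Phi$ has no zero in $B(z,e^{-L})$. Then $\Phi(z)>0$, and (F3) gives $|G|^2\le2\Phi(z)$ on the real cube of side $e^{-2L}$ centered at $z$. Markov's inequality and Taylor's formula imply $|G(z')|^2\le2\exp(CL^2e^{-L})\Phi(z)$. For large $L$ this contradicts the choice of $z'$.
\end{proof}

The last lemma is the key to the upper bound. It expresses the sign of $t$ over many scales as a difference of psh functions, in such a way that the number of scales only affects the growth in an auxiliary variable $s$. Later, $t$ will have high degree and $s$ will have linear growth.

\begin{lemma}\label{lem:model}
Fix $R\ge1$ and let $0<\sigma<1/2$. There are smooth psh functions $F_\pm$ on $\C^2$ with
\begin{equation}\label{eq:modelgrowth}
F_\pm(t,s)\le C\log(1+|t|)+C\log(1/\sigma)\log(1+|s|)+C_\sigma,
\end{equation}
where $C$ depends only on $R$, such that $F_+-F_-=\chi\cdot\re t/|t|$. Here $0\le\chi\le1$, $\chi$ vanishes near $t=0$, and $\chi=1$ whenever $\sigma\le|t|\le R$ and $1/2\le|s/t|\le2$.
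\end{lemma}
\begin{proof}
Let $b_1,b_2:\R\to[0,1]$ be smooth cutoffs that equal $1$ on $[\log\sigma,\log R]$ and $[-1,1]$, respectively, vanish at distance $1$ from these intervals, and have first and second derivatives bounded independently of $\sigma$. Put $\chi=b_1(\log|t|)\,b_2(\log|s/t|)$ and
\[
F_0(t,s)=\log(|t|^2+|s|^2+\sigma^2)+\sum_{j\in\mathbb Z\cap[\log\sigma,\log R]}\log(|s|^2+e^{2j}).
\]
All terms are psh. On the support of $\chi$ we use the local coordinates $\xi=\log t$ and $\eta=\log s$. There the Levi form of the first term is at least
\[
\frac{|t|^2|s|^2}{(|t|^2+|s|^2+\sigma^2)^2}\,|\mathrm d\xi-\mathrm d\eta|^2\ge c\,|\mathrm d\xi-\mathrm d\eta|^2 .
\]
The summand with $j$ closest to $\log|s|$ contributes at least $c|\mathrm d\eta|^2$. So the Levi form of $F_0$ is at least $c(|\mathrm d\xi|^2+|\mathrm d\eta|^2)$. In the same coordinates,
\[
\chi\cdot\re t/|t|=b_1(\re\xi)\,b_2(\re(\eta-\xi))\cos(\operatorname{Im}\xi)
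\]
has bounded second derivatives. Hence $F_\pm=AF_0\pm\frac12\chi\cdot\re t/|t|$ are psh for a large constant $A$ independent of $\sigma$. They satisfy \eqref{eq:modelgrowth}, since the sum has $\mathcal O(\log(1/\sigma))$ terms.
\end{proof}

\section{Main result}\label{sec:main}
We first express the rational degree in terms of $D_\Gamma$. Afterwards we estimate $D_\Gamma$ for general plane curves and for explicit laws.

\subsection{The degree of best rational approximation}\label{subsec:degree}

\begin{theorem}\label{thm:main}
There are $c,C>0$ such that, for all sufficiently large $L$,
\[
cL^2D_\Gamma(cL)\le N_k(f,L)\le CL^2D_\Gamma(2L).
\]
\end{theorem}
\begin{proof}
We start with the lower bound. For the upper bound we then locate roots on vertical lines, construct a rational step function from them, and estimate the error.

\paragraph{Lower bound.}
Let $P/Q$ have degree at most $n$ and satisfy $\|f-P/Q\|_K\le e^{-L}$. By (F1) we may assume $n\le c_0L^3$ for a small constant $c_0$. Put $\rho=e^{-L/(4p)}$.

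Fix $x\in I$ and regard $f,P,Q$ as functions of $t=y-\gamma(x)$. Let $T_\pm$ be the Taylor polynomials of degree $4p$ at $0$ of the analytic branches of $f$ on $\pm t\ge0$, and set $A_\pm=P-T_\pm Q$. Uniformly in $x$, we have $|A_\pm|\le2e^{-L}|Q|$ for $0\le\pm t\le\rho$, and $|A_+-A_-|\ge c|t|^p|Q|$ on $[-\rho,\rho]$. With $t_0=C\rho^4$, it follows for $t_0\le t\le\rho$ that
\begin{equation}\label{eq:sides}
|A_\mp(\pm t)|\ge ct^p|Q(\pm t)|,\qquad |A_\mp(\pm t)|\ge(t/t_0)^p|A_\pm(\pm t)|.
\end{equation}
In particular $A_\pm\not\equiv0$, and
\[
\int_{t_0}^{\rho^3}\log\left|\frac{A_-(t)A_+(-t)}{A_-(-t)A_+(t)}\right|\frac{\mathrm dt}{t}\ge p\log^2(\rho^3/t_0)\ge cL^2.
\]
As in \cite{Newman}, a root $\zeta$ of $A_+A_-$ contributes at most
\[
\int_{t_0}^{\rho^3}\log\left|\frac{t+|\zeta|}{t-|\zeta|}\right|\frac{\mathrm dt}{t}\le\frac{\pi^2}{2}
\]
to the left side. If $|\zeta|>\rho^2$, it contributes at most $3\rho$, and there are only $\mathcal O(L^3)$ roots. Therefore one of $A_\pm$, call it $A$, has at least $cL^2$ roots in $|t|\le\rho^2$. In particular $n\ge cL^2$.

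Let $q=\|Q\|_{[-\rho,\rho]}$. Then $|A|\le Cq$ on $[-\rho,\rho]$, so $|A|\le C^nq$ on the disc $|t|\le\rho$ by (F2). Dividing out the Blaschke factors of the roots just found gives $|A|\le C^n(3\rho)^{cL^2}q$ for $|t|\le\rho^2$. By \eqref{eq:sides}, $|Q|\le C\rho^{-2p}|A|$ on one of the intervals $\pm[\rho^2/2,\rho^2]$. Another application of (F2) shows, for any fixed $C_1$, that
\[
|Q(t)|\le e^{Cn-cL^3}q\qquad\text{for }|t|\le C_1\rho^2.
\]
Now let $z\in\Gamma$, and let $W\subset K$ be a cube of side $\rho^2$ containing $z$. Each point of $W$ has $|t|\le C_1\rho^2$, and the vertical segment $|t|\le\rho$ through it lies in $B(z,2\rho)$. Applying (F2) to $W$ and choosing $c_0$ small, we obtain
\[
M_{\log|Q|}(z,2\rho)-M_{\log|Q|}(z,\rho^2)\ge cL^3 .
\]
Thus Lemma \ref{lem:extract} applies to $u=CL^{-2}\log|Q|$ with the radii $2\rho$ and $\rho^2$. It gives $D_\Gamma(cL)\le C(n/L^2+1)\le Cn/L^2$, which is the lower bound.

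\paragraph{Roots on vertical lines.}
Put $\delta=e^{-2L}$ and $D=D_\Gamma(2L)\le CL$. Take a polynomial $\Phi$ as in the definition of $D$. After adding a small multiple of $y^D$ and rescaling, we may assume that $\Phi$ is monic of degree $D$ in $y$. By Hurwitz's theorem and compactness, it still has a zero within $2\delta$ of every point of $\Gamma$. Let $y_1(x),\dots,y_D(x)$ be the roots of $\Phi(x,\cdot)$. Since $\Phi$ has total degree $D$, they satisfy $|y_i(x)|\le C_\Phi(1+|x|)$.

Choose a real polynomial $g$ of degree $\mathcal O(L)$ with $|g-\gamma|\le\delta$ on a complex neighborhood of $I$, and write
\[
\Phi(x,g(x)+\tau)=\sum_{j=0}^Da_j(x)\tau^j,\qquad\deg a_j\le CL^2.
\]
Call $x\in I$ \emph{good} if $|\partial_i\partial^\alpha a_j(x)|\le(6d\delta)^{-1}|\partial^\alpha a_j(x)|$ for all $i,\alpha,j$. At most $L^C$ of these conditions are nontrivial. On a line in direction $i$, each of them can fail only within $CL^2\delta$ of one of at most $CL^2$ roots. By Fubini's theorem we can therefore choose $\sigma=L^{C_2}\delta$, with $C_2\ge2$, so that good points fill at least the fraction $2^{-d}$ of $x+[-\sigma,\sigma]^{d-1}$ for every $x\in I+[-\delta,\delta]^{d-1}$.

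We claim that, if $x$ is good,
\begin{equation}\label{eq:vertical}
\min_i|y_i(x'')-g(x'')|\le CL\delta\qquad\text{for all }x''\in B(x,2\delta).
\end{equation}
Indeed, Taylor's formula gives $|a_j-a_j(x)|\le\frac12|a_j(x)|$ on this ball, so each $|a_j|$ varies there by a factor of at most $3$. The zero of $\Phi$ near $(x,\gamma(x))$ has the form $(x',g(x')+\tau')$ with $x'\in B(x,2\delta)$ and $|\tau'|\le C\delta$. Hence
\[
|a_0(x'')|\le9\sum_{j\ge1}|a_j(x'')|\,|\tau'|^j .
\]
If the minimum in \eqref{eq:vertical} equals $r>0$, then $a_0(x'')\ne0$ and $|a_j(x'')|\le\binom Dj r^{-j}|a_0(x'')|$. So $(1+|\tau'|/r)^D\ge10/9$, which gives $r\le10D|\tau'|$ and proves \eqref{eq:vertical}.

\paragraph{Design of the rational function.}
Take $F_\pm$ from Lemma \ref{lem:model} with the above $\sigma$ and $R=|J|+1$, and define
\[
\psi_\pm(x,y)=\sum_{i=1}^DF_\pm\bigl(y-g(x),\,y-y_i(x)\bigr).
\]
These functions are continuous on $\C^d$. They are psh outside a proper algebraic subset, off which the roots are locally holomorphic, and hence psh everywhere. By \eqref{eq:modelgrowth}, each summand is at most $CL\log(1+|z|)$ plus a constant, and $C_\Phi$ only affects that constant. So $\psi_\pm$ have growth $CLD$.

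Let $\varphi_\pm(z)$ be the expectation of $\psi_\pm(z+(v,0)+w)$. Here $v$ is uniform on $[-\sigma,\sigma]^{d-1}$, and $w$ is independent of $v$ and has as density a standard mollifier supported in $B(0,\delta)\subset\C^d$. The functions $\varphi_\pm$ are smooth and psh with growth $CLD$. By (F4) on a fixed large ball,
\begin{equation}\label{eq:lip}
|\nabla\varphi_\pm|\le CLD\,\delta^{-2d-1}\le\delta^{-2d-2}
\end{equation}
within distance $1$ of $K$.

Let $K'=K+[-\delta,\delta]^d$, and let $z\in K'$ satisfy $y-\gamma(x)\ge C_3\sigma$ for a large constant $C_3$. At every perturbed point $z+(v,0)+w$, the first argument $t$ of $F_\pm$ differs from $y-\gamma(x)$ by $\mathcal O(\sigma)$. Thus $\sigma\le|t|\le R$ and $\re t/|t|\ge1/2$. Consequently \emph{every} root makes a nonnegative contribution to $\psi_+-\psi_-$. If $x+v$ is good, then by \eqref{eq:vertical} the second argument $s$ satisfies $|s-t|\le|t|/2$ for some root, and this root contributes at least $1/2$. The same argument applies below $\Gamma$. Hence
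\begin{equation}\label{eq:gap}
\pm(\varphi_+-\varphi_-)\ge2^{-d-1}\qquad\text{on }K'\cap\{\pm(y-\gamma(x))\ge C_3\sigma\}.
\end{equation}

Apply Lemma \ref{lem:bergman} to $m\varphi_\pm$, where $m=C_4L$, and take $r=\delta^{2d+3}$. By \eqref{eq:lip} we obtain positive polynomials $S_\pm$ on $\R^d$, of degree at most $CL^2D$, with
\[
ce^{2m\varphi_\pm}\le S_\pm\le C\delta^{-2d(2d+3)}e^{2m\varphi_\pm}\qquad\text{on }K'.
\]
If $C_4$ is large, this gives $S_\mp\le\delta^pS_\pm$ on the sets in \eqref{eq:gap}.

To control derivatives, let $\tilde S_\pm(z)$ be the mean of $S_\pm$ over $z+[-\delta,\delta]^d$. These are again positive polynomials of degree at most $CL^2D\le CL^3$. By Markov's inequality, $S_\pm$ is at least half its maximum over such a cube on a subcube of side $L^{-C}\delta$. So this maximum is at most $L^C\tilde S_\pm(z)$, and Markov's inequality also yields
\begin{equation}\label{eq:logder}
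|\partial^\alpha\tilde S_\pm|\le L^C\delta^{-|\alpha|}\tilde S_\pm\qquad(|\alpha|\le k).
\end{equation}
Our rational step function is $h=\tilde S_+/(\tilde S_++\tilde S_-)$.

\paragraph{Approximation rate.}
Let $H$ be the indicator function of $\{y>\gamma(x)\}$ and $\Delta=f_1\cdot(y-\gamma(x))^p$, so that $f=f_0+\Delta H$. By \eqref{eq:logder} and the quotient rule,
\[
|\partial^\alpha(h-H)|\le L^C\delta^{-|\alpha|}|h-H|\qquad\text{on }K\setminus\Gamma,\quad|\alpha|\le k.
\]
Where $|y-\gamma(x)|\ge2C_3\sigma$, we have $|h-H|\le\delta^p$. Elsewhere $|h-H|\le1$ and $|\partial^\alpha\Delta|\le L^C\delta^{p-|\alpha|}$. In both regions, Leibniz' rule bounds the derivatives of $\Delta\cdot(h-H)$ up to order $k$ by $L^C\delta^{p-k}$. Since $f\in\mathcal C^k(K)$, this bound extends to $\Gamma$.

Finally, replace $f_0$ and $\Delta$ by polynomials $\tilde f_0,\tilde\Delta$ of degree $\mathcal O(L)$ with $\mathcal C^k$-error at most $\delta^p$. As $\|h\|_{\mathcal C^k(K)}\le L^C\delta^{-k}$, we get
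\[
\|f-(\tilde f_0+\tilde\Delta h)\|_{\mathcal C^k(K)}\le L^C\delta^{p-k}\le e^{-L}.
\]
The degree of $\tilde f_0+\tilde\Delta h$ is at most $CL^2D$, which completes the proof.
\end{proof}

\begin{remark}[Derivatives]
The order $k$, the power $p$ and the functions $f_0,f_1$ only affect the constants in Theorem \ref{thm:main}. In particular $N_k(f,L)\le CN_0(f,CL)$ for large $L$, so approximating the derivatives as well only changes constants.
\end{remark}

\subsection{Plane curves and the exponent 2/5}\label{subsec:plane}
We compare $D_\Gamma$ with a more accessible quantity, at first in any dimension. Fix a product of ellipses $\Omega\supset I$ such that $\gamma$ is holomorphic near $\overline\Omega$. Fix also a closed ball about $0$ that contains the $1$-neighborhood of the graph of $\gamma$ over $\Omega$, and let $\|P\|$ be the supremum norm on this ball. Write $P_\gamma(x)=P(x,\gamma(x))$ and
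\[
\beta(m)=\max\bigl\{-\log\|P\|_\Gamma:\ \deg P\le m,\ \|P\|=1\bigr\}\in[0,\infty].
\]
Such transcendence measures were studied by Coman and Poletsky \cite{CP03,CP07}. Passing from $\beta$ to $D_\Gamma$ means passing from small values to nearby zeros. It is an analytic counterpart of Wirsing's problem on approximation by algebraic numbers \cite{Wirsing}.

\begin{lemma}\label{lem:beta}
The following statements hold.
\begin{enumerate}
\item[(a)] $\beta(m)\ge cm^{d/(d-1)}$ for all large $m$.
\item[(b)] $\beta(D_\Gamma(L))\ge L$.
\item[(c)] Let $\|P\|=1$, $\deg P\le m$, $\kappa\ge1$ and $L,\Lambda>0$. There is a polynomial $\tilde P$ with $\|\tilde P\|=1$ and $\deg\tilde P\le m/\kappa+d$ such that
\[
\log|\tilde P(z)|\le(m-\Lambda)/\kappa+dL+C
\]
at every $z\in\Gamma$ for which $|P(z)|\le e^{-\Lambda}$ and $P$ has no zero in $B(z,e^{-L})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Counting dimensions gives $P$ with $\|P\|=1$ such that $P_\gamma$ vanishes to order at least $cm^{d/(d-1)}$ at the center of $I$. Now apply the Schwarz lemma on $\Omega$, which is biholomorphic to a polydisc.

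(b) If $\|\Phi\|=1$ and $\Phi$ has a zero within $e^{-L}$ of $z\in\Gamma$, then $|\Phi(z)|\le e^{-L}$ by the Schwarz lemma on the complex line through both points.

(c) At the points in question, (F3) gives $|P|\le2^me^{-\Lambda}$ on $B(z,e^{-L})$. Apply Lemma \ref{lem:bergman} to $\kappa^{-1}\log|P|$ with $r=e^{-L}$. Take the polynomial $G$ belonging to a point $z'$ at which $\|P\|$ is attained. Then $\|G\|\ge c$, and $\tilde P=G/\|G\|$ has the stated properties.
\end{proof}

By (c), the points at which a small polynomial has no nearby zero are points at which a polynomial of much lower degree is small. In the plane, this exceptional set is so thin that we can treat it with half the degree, and iterate.

\begin{lemma}\label{lem:descent}
Let $d=2$, $\beta(2)<\infty$ and $0<\eta\le1$. There are $c_\eta,m_\eta>0$ with the following property. If $m\ge m_\eta$ and $\omega\ge1$ satisfy
\[
\beta(j)\le\omega j^2\quad(1\le j\le m)\qquad\text{and}\qquad\beta(m)\ge\eta\omega m^2,
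\]
then $D_\Gamma(c_\eta m^2)\le3m$.
\end{lemma}
\begin{proof}
Fix an ellipse $\Omega'$ with $I\subset\Omega'\Subset\Omega$. For $\zeta\in\Omega'$, let $b_\zeta$ map $\Omega$ conformally onto the unit disc with $b_\zeta(\zeta)=0$. Then $c|x-\zeta|\le|b_\zeta(x)|\le1-c$ for $x\in I$. Let $\|P\|=1$, $\deg P\le j$ and $\beta(j)<\infty$, and let $b$ be the product of the $b_\zeta$ over the zeros of $P_\gamma$ in $\Omega'$, counted with multiplicity. There is a constant $C_0\ge1$ such that
\begin{equation}\label{eq:blaschke}
b\text{ has at most }C_0\beta(j)\text{ zeros},\qquad|b|\le e^{C_0\beta(j)}|P_\gamma|\ \text{ on }I.
\end{equation}
Indeed, $|P_\gamma|\le|b|$ on $\Omega$, while $|P_\gamma|\ge e^{-\beta(j)}$ at some point of $I$. This gives the first statement. The second is Harnack's inequality for the nonnegative harmonic function $\log|b/P_\gamma|$ on $\Omega'$.

Set $A=144C_0/\eta$, $s_0=\max(2,C_0\beta(2))$ and
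\[
\Lambda=\eta\omega m^2,\qquad\kappa=\lceil A\omega\rceil,\qquad\Lambda'=\Lambda/\kappa,\qquad L=\Lambda'/(4s_0),\qquad m_i=2^{-i}m.
\]
Then $\Lambda'\ge\eta m^2/(2A)$, so $L\ge c_\eta m^2$ with $c_\eta$ independent of $\omega$. We construct polynomials $P_0,P_1,\dots$ with
\[
\|P_i\|=1,\qquad\deg P_i\le m_i,\qquad|(P_i)_\gamma|\le e^{-\Lambda}\ \text{ on }E_i,
\]
where $E_i$ is the set of $x\in I$ for which $P_0\cdots P_{i-1}$ has no zero in $B((x,\gamma(x)),e^{-L})$. Here $E_0=I$, and $P_0$ exists because $\beta(m)\ge\Lambda$.

Given $P_i$, Lemma \ref{lem:beta}(c) provides $\tilde P$ with $\|\tilde P\|=1$ and degree $j\le m_i/\kappa+2$ such that, for $m\ge m_\eta$,
\[
\log|\tilde P_\gamma|\le m-\Lambda'+2L+C\le-\tfrac23\Lambda'\qquad\text{on }E_{i+1}.
\]
Let $b$ be the product associated with $\tilde P$.

Suppose first that $m_i\ge\kappa$. Then $j\le3m_i/\kappa\le m$, and therefore
\[
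C_0\beta(j)\le\frac{9C_0\omega m_i^2}{\kappa^2}\le\frac{\eta m_i^2}{16\kappa}\le\frac{\Lambda'}{16}.
\]
By \eqref{eq:blaschke}, $|b|\le e^{-\Lambda'/2}$ on $E_{i+1}$, and $b^{2\kappa}$ has at most $m_i^2/8$ zeros. The space of polynomials of degree at most $m_i/2$ has dimension greater than $m_i^2/8$. So it contains some $P_{i+1}$ of norm $1$ for which $(P_{i+1})_\gamma$ is divisible by $b^{2\kappa}$. The maximum principle gives $|(P_{i+1})_\gamma|\le|b|^{2\kappa}\le e^{-\Lambda}$ on $E_{i+1}$, as required.

We stop at the first $i$ with $m_i<\kappa$. Then $j\le2$. By \eqref{eq:blaschke}, $b$ has at most $s_0$ zeros, and again $|b|\le e^{-\Lambda'/2}$ on $E_{i+1}$ if $m\ge m_\eta$. Thus every point of $E_{i+1}$ lies within $Ce^{-\Lambda'/(2s_0)}\le e^{-L}$ of a zero $\zeta$ of $b$. The polynomial $P_0\cdots P_i\prod_\zeta(x-\zeta)$ now has a zero within $e^{-L}$ of every point of $\Gamma$. Its degree is at most $2m+s_0\le3m$.
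\end{proof}

We can now state the result for two variables. Part (iii) gives the precise meaning of ``almost every curve''.

\begin{theorem}\label{thm:plane}
Let $d=2$.
\begin{enumerate}
\item[(i)] For every analytic $\gamma$ there is $c>0$ such that $E_{n,k}(f)\le\exp(-cn^{2/5})$ for infinitely many $n$.
\item[(ii)] If $\beta(m)=\mathcal O(m^2)$, then there are $c,C>0$ such that, for all large $n$,
\begin{equation}\label{eq:twofifths}
\exp(-Cn^{2/5})\le E_{n,k}(f)\le\exp(-cn^{2/5}).
\end{equation}
\item[(iii)] Let $\gamma_0$ be any analytic function from $I=[-1,1]$ to the interior of $J$, let $0<q<1$, and put
\[
\gamma(x)=\gamma_0(x)+\sum_{j\ge0}X_jq^jx^j .
\]
Here the $X_j$ are independent and uniform on $[-\epsilon,\epsilon]$, with $\epsilon>0$ so small that $\gamma$ maps $I$ into the interior of $J$. Then almost surely \eqref{eq:twofifths} holds for every $f$ of the form \eqref{eq:f} with this interface and all $k<p$.
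\end{enumerate}
\end{theorem}
\begin{proof}
(ii) Lemma \ref{lem:beta}(b) gives $D_\Gamma(L)\ge c\sqrt L$. By Lemma \ref{lem:beta}(a), Lemma \ref{lem:descent} applies to all large $m$ with fixed $\omega$ and $\eta$. Since $D_\Gamma$ is nondecreasing, $D_\Gamma(L)\le C\sqrt L$. By Theorem \ref{thm:main}, $N_k(f,L)$ has exact order $L^{5/2}$, which implies \eqref{eq:twofifths}.

(i) If $\beta(m)=\infty$ for some $m$, then $\Gamma$ lies on an algebraic curve. In that case $D_\Gamma$ is bounded, and Theorem \ref{thm:main} gives more than is claimed. If $\beta(m)/m^2$ is bounded, (ii) applies. Otherwise there are infinitely many $m$ for which $\omega=\beta(m)/m^2$ exceeds $1$ and all earlier values of this quotient. For these $m$, Lemma \ref{lem:descent} with $\eta=1$ and Theorem \ref{thm:main} give $N_k(f,cm^2)\le Cm^5$.

(iii) We verify the hypothesis of (ii). Comte and Yomdin \cite{CY} use determinants of Taylor coefficients to obtain polynomial zero estimates for random series. To reach the exponent $2$, we apply such a determinant to many multiples of a small polynomial at once.

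Let $\mathcal T_n$ map $P\in\operatorname{span}\{x^iy^j:0\le i,j<n\}$ to the first $n^2$ Taylor coefficients of $P_\gamma$ at $0$. We use Euclidean norms of coefficient vectors on both sides. On the domain, this norm agrees with $\|\cdot\|$ up to a factor $C^n$. By Cauchy's estimates, $\mathcal T_n$ has norm at most $e^{Cn^2}$.

Condition on all $X_j$ with $j\ne n$, and put $Y=X_nq^n$. The column of $x^iy^j$ is a polynomial of degree $j$ in $Y$ whose leading coefficient is the unit vector with index $i+nj$. So $\pm\det\mathcal T_n$ is a monic polynomial in $Y$ of degree less than $n^3$. The probability that $Y$ lies within $\epsilon q^nn^{-5}$ of one of its roots is at most $n^{-2}$. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:det}
|\det\mathcal T_n|\ge e^{-Cn^4}\qquad\text{for all large }n.
\end{equation}

Let $\|P\|=1$, $\deg P\le m$ and $n=2m$. The products $PG$, with $G$ of degree less than $m$ in each variable, form a subspace of dimension $m^2$ of the domain of $\mathcal T_n$. The Gelfond--Mahler inequality \cite{Mahler} gives $\|G\|=\|P\|\,\|G\|\le C^m\|PG\|$. By (F5), $|P_\gamma|\le\|P\|_\Gamma^\theta$ on a fixed disc about $0$. Hence $\mathcal T_n$ has norm at most $e^{Cn^2}\|P\|_\Gamma^\theta$ on this subspace, and Hadamard's inequality yields
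\[
|\det\mathcal T_n|\le e^{Cn^4}\|P\|_\Gamma^{\theta m^2}.
\]
Comparison with \eqref{eq:det} gives $\beta(m)\le Cm^2$ for all large $m$, and by monotonicity for all $m\ge1$.
\end{proof}

\subsection{Explicit laws and symbolic regression}\label{subsec:laws}
Physical models often switch between two regimes along a power law or an exponential law. For such interfaces the rate can be made explicit. We begin with power laws, which we can treat in every dimension.

\begin{theorem}\label{thm:power}
Let $I=[1,2]^{d-1}$ and $\gamma(x)=x_1^{\lambda_1}\cdots x_{d-1}^{\lambda_{d-1}}$. Suppose that for every $\epsilon>0$ there is $c>0$ with
\begin{equation}\label{eq:dioph}
\max_i\dist(j\lambda_i,\mathbb Z)\ge cj^{-1/(d-1)-\epsilon}\qquad\text{for all integers }j\ge1.
\end{equation}
Then $E_{n,k}(f)=\exp\bigl(-n^{d/(3d-1)+o(1)}\bigr)$ as $n\to\infty$.
\end{theorem}

Condition \eqref{eq:dioph} holds for almost every $\lambda\in\R^{d-1}$ by the Borel--Cantelli lemma. By Schmidt's theorem \cite{Schmidt}, it also holds whenever $1,\lambda_1,\dots,\lambda_{d-1}$ are algebraic and linearly independent over $\mathbb Q$.

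\begin{proof}
Put $\mu=d/(d-1)$. By Theorem \ref{thm:main} it suffices to show $D_\Gamma(L)=L^{1/\mu+o(1)}$. Let $\Gamma'$ be the graph of $\gamma$ over $[1,4]^{d-1}$.

\paragraph{Transcendence measure.}
We show that $\beta(m)\le m^{\mu+o(1)}$ for both $\Gamma$ and $\Gamma'$. By Lemma \ref{lem:beta}(b), this gives the lower bound on $D_\Gamma$. Let $\|P\|=1$ and $\deg P\le m$. The substitution $x_i=e^{v_i}$ turns $P_\gamma$ into $F(v)=\sum_\xi c_\xi e^{\xi\cdot v}$, where the monomial $x^\alpha y^j$ has frequency $\xi=\alpha+j\lambda$. By \eqref{eq:dioph}, the frequencies have mutual distance at least $\sigma=m^{-1/(d-1)-o(1)}$. Let $c_{\xi_0}$ be a coefficient of largest modulus, so that $|c_{\xi_0}|\ge C^{-m}$. All frequencies, and also the unit cube, lie within distance $R=Cm$ of $\xi_0$.

Take the Chebyshev polynomial of degree $s=\lceil(R/\sigma)\log^2m\rceil=m^{\mu+o(1)}$ for the interval $[\sigma^2,R^2]$, normalize it to have value $1$ at $0$, and evaluate it at $|\xi-\xi_0|^2$. The resulting polynomial $\Pi(\xi)$ equals $1$ at $\xi_0$ and has modulus at most $2e^{-2s\sigma/R}\le2e^{-2\log^2m}$ at the other $\mathcal O(m^d)$ frequencies. Hence
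\[
|\Pi(\partial)F(0)|=\Bigl|\sum_\xi c_\xi\Pi(\xi)\Bigr|\ge|c_{\xi_0}|/2 .
\]
Since $|\Pi|\le1$ on the unit cube, its coefficients are at most $C^s$ in modulus. Cauchy's estimates now show that the maximum of $|F|$ on a small fixed ball about $0$ is at least $e^{-Cs\log s}$. By (F5), $\beta(m)\le Cs\log s$.

\paragraph{Averaging over the symmetries.}
Fix $0<\epsilon<\mu-1$. By Lemma \ref{lem:beta}(a) for $\Gamma'$, there is $P$ of degree at most $m$ with $\|P\|=1$ and $\|P\|_{\Gamma'}\le e^{-\Lambda}$, where $\Lambda=cm^\mu$. Put $\kappa=m^\epsilon$ and $L=\Lambda/(4d\kappa)$. Let $E\subset[1,4]^{d-1}$ be the set of $x$ for which $P$ has no zero in $B((x,\gamma(x)),e^{-L})$. Lemma \ref{lem:beta}(c) gives $\tilde P$ with $|\tilde P_\gamma|\le e^{-\Lambda/(2\kappa)}$ on $E$. If $E$ had measure at least $1/2$, then (F5) and the previous paragraph would give $cm^{\mu-\epsilon}\le m^{(1-\epsilon)\mu+o(1)}$. This is false for large $m$, so $E$ has measure less than $1/2$.

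Coordinatewise multiplication $\odot$ maps $\Gamma\times\Gamma$ into $\Gamma'$. For $a\in I$ put $u_a(z)=\log|P((a,\gamma(a))\odot z)|$, and let $u=\int_Iu_a\dx a$, which is psh with growth $m$. Fix $z=(x,\gamma(x))\in\Gamma$. The map $a\mapsto a\odot x$ does not decrease measure, so $a\odot x\notin E$ for at least half of all $a\in I$. For these $a$, the polynomial defining $u_a$ has a zero within $Ce^{-L}$ of $z$, and the Schwarz lemma gives
\[
M_{u_a}(z,e^{-L/2})-M_{u_a}(z,e^{-L})\ge L/2-C.
\]
For all other $a$ this difference is nonnegative. Clearly $M_u\le\int_IM_{u_a}\dx a$, and (F4) gives $M_u\ge\int_IM_{u_a}\dx a-Cm$. Since $m=o(L)$, we conclude that
\[
M_u(z,e^{-L/2})-M_u(z,e^{-L})\ge L/5 .
\]
Lemma \ref{lem:extract}, applied to $5u$, yields $D_\Gamma(cm^{\mu-\epsilon})\le Cm$. As $\epsilon$ was arbitrary, the proof is complete.
\end{proof}

For the exponential curve, Theorem \ref{thm:main} is precise enough to detect a logarithmic gain over \eqref{eq:twofifths}.

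\begin{corollary}\label{cor:exp}
Let $d=2$, $I=[0,1]$ and $\gamma(x)=e^x$. Then $-\log E_{n,k}(f)$ has exact order $n^{2/5}(\log n)^{1/5}$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main} it suffices to show that $D_\Gamma(L)$ has exact order $\sqrt{L/\log L}$. Coman and Poletsky \cite{CP03} prove that the maximum of a polynomial of degree $m\ge2$ on the unit bidisc is at most $e^{Cm^2\log m}$ times its maximum on $\{(x,e^x):x\in\C,\ |x|\le1\}$. With (F2) and (F5), this gives $\beta(m)\le Cm^2\log m$. The lower bound on $D_\Gamma$ follows from Lemma \ref{lem:beta}(b).

For the upper bound we use Hermite's approximants to the exponential function. Let $m$ be even and $V(\zeta)=\prod_{i=0}^m(\zeta-i)^m$. Define polynomials $A_j$ by $A_j(x)e^{jx}=\operatorname{Res}_{\zeta=j}e^{\zeta x}/V(\zeta)$. Then $\Phi(x,y)=\sum_{j=0}^mA_j(x)y^j$ has degree at most $2m$. For $x\in I$, put
\[
U_j(x)=\sum_{i=0}^jA_i(x)e^{ix}=\frac1{2\pi\mathrm i}\int_{\re\zeta=j+1/2}\frac{e^{\zeta x}}{V(\zeta)}\dx\zeta .
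\]
On the line of integration, $1/V$ is a product of factors $1/(\zeta-i)$ with $i\le j$ and $1/(i-\zeta)$ with $i>j$. Each of them is the two-sided Laplace transform of a nonnegative function, so $U_j\ge0$.

The value $U_0(x)$ is the coefficient of $\zeta^{m-1}$ in $e^{\zeta x}\prod_{i=1}^m(i-\zeta)^{-m}$. All factors have nonnegative Taylor coefficients, and those of $(1-\zeta)^{-m}$ are at least $1$. Hence $U_0\ge(m!)^{-m}$. On the other hand, $U_m(x)$ is a divided difference of $\zeta\mapsto e^{\zeta x}$ of order at least $m^2$, so $U_m\le e^m/(m^2)!$. Thus $U_m\le\eta U_0$ with $\eta=\exp(-m^2\log m+Cm^2)$. Summation by parts gives
\[
\Phi(x,\tau e^x)=(1-\tau)\sum_{j<m}U_j(x)\tau^j+U_m(x)\tau^m .
\]
This is nonnegative at $\tau=1$ and, for large $m$, negative at $\tau=1+2\eta$. Therefore $D_\Gamma(\frac12m^2\log m)\le2m$.
\end{proof}

\begin{remark}[Non-rational activations]
Applying Theorem \ref{thm:main} to $\gamma=0$ and restricting to a vertical line gives univariate rational functions $r_n$ of degree at most $n$ that approximate $\repu_p$ in $\mathcal C^{p-1}$ within $e^{-c\sqrt n}$. A symbolic network as in \cite{HM,ParFam} with one exponential unit and rational layers of degree at most $n$ can evaluate $r_n(y-e^x)$. It therefore approximates $\repu_p(y-e^x)$ at a root-exponential rate. By Corollary \ref{cor:exp}, no sequence of rational functions of degree $\mathcal O(n)$ achieves this. In this example a single non-rational activation raises the exponent, measured in terms of the degree, from $2/5$ to at least $1/2$.
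\end{remark}

\section{Conclusions}
For a kink along an analytic graph, we have reduced best rational approximation in $\mathcal C^k$ to approximation of the interface by algebraic hypersurfaces, losing only constants. In the plane this leads to the exponent $2/5$, which is exact for almost every analytic curve and is achieved along a subsequence by every one. For almost every power law in $d$ variables the exponent is $d/(3d-1)$. By restriction, the lower bounds apply to any function that has the form \eqref{eq:f} on some box in its domain.

We have not proved that $d/(3d-1)$ is the exponent for almost every analytic interface when $d\ge3$. The descent in Lemma \ref{lem:descent} uses that $P_\gamma$ has isolated zeros, and higher dimensions require a further idea. The best constants in \eqref{eq:twofifths} and upper bounds for interfaces with singular points are also not addressed here.

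\begin{thebibliography}{99}

\bibitem{Bombieri}
E.~Bombieri.
Algebraic values of meromorphic maps.
\emph{Invent. Math.}, 10:267--287, 1970.

\bibitem{BHH}
N.~Boull\'e, A.~Herremans, and D.~Huybrechs.
Multivariate rational approximation of functions with curves of singularities.
arXiv:2312.13202, 2023.

\bibitem{BNT}
N.~Boull\'e, Y.~Nakatsukasa, and A.~Townsend.
Rational neural networks.
In \emph{Advances in Neural Information Processing Systems}, volume~33, 2020.

\bibitem{CP03}
D.~Coman and E.~A. Poletsky.
Bernstein--Walsh inequalities and the exponential curve in $\C^2$.
\emph{Proc. Amer. Math. Soc.}, 131:879--887, 2003.

\bibitem{CP07}
D.~Coman and E.~A. Poletsky.
Transcendence measures and algebraic growth of entire functions.
\emph{Invent. Math.}, 170:103--145, 2007.

\bibitem{CY}
G.~Comte and Y.~Yomdin.
Zeroes and rational points of analytic functions.
\emph{Ann. Inst. Fourier}, 68:2445--2476, 2018.

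\bibitem{Demailly}
J.-P. Demailly.
Regularization of closed positive currents and intersection theory.
\emph{J. Algebraic Geom.}, 1:361--409, 1992.

\bibitem{DeVoreYu}
R.~A. DeVore and X.~M. Yu.
Multivariate rational approximation.
\emph{Trans. Amer. Math. Soc.}, 293:161--169, 1986.

\bibitem{GZ}
V.~Guedj and A.~Zeriahi.
\emph{Degenerate Complex Monge--Amp\`ere Equations}.
European Mathematical Society, 2017.

\bibitem{HM}
M.~Holler and E.~Morina.
$\mathcal C^1$-approximation with rational functions and rational neural networks.
arXiv:2508.19672, 2025.

\bibitem{Mahler}
K.~Mahler.
On some inequalities for polynomials in several variables.
\emph{J. London Math. Soc.}, 37:341--344, 1962.

\bibitem{Newman}
D.~J. Newman.
Rational approximation to $|x|$.
\emph{Michigan Math. J.}, 11:11--14, 1964.

\bibitem{OT}
T.~Ohsawa and K.~Takegoshi.
On the extension of $L^2$ holomorphic functions.
\emph{Math. Z.}, 195:197--204, 1987.

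\bibitem{Schmidt}
W.~M. Schmidt.
Simultaneous approximation to algebraic numbers by rationals.
\emph{Acta Math.}, 125:189--201, 1970.

\bibitem{ParFam}
P.~Scholl, K.~Bieker, H.~Hauger, and G.~Kutyniok.
ParFam -- (neural guided) symbolic regression via continuous global optimization.
In \emph{International Conference on Learning Representations}, 2025.

\bibitem{Gauss}
Sharp Gaussian approximation on the line.
arXiv:2612.31705, 2026.

\bibitem{Telgarsky}
M.~Telgarsky.
Neural networks and rational functions.
In \emph{International Conference on Machine Learning}, 2017. arXiv:1706.03301.

\bibitem{Vyacheslavov}
N.~S. Vyacheslavov.
Rate of approximation of piecewise-analytic functions by rational fractions in the $L_p$-metrics, $0<p\le\infty$.
\emph{Math. USSR-Sb.}, 36(2):203--212, 1980.

\bibitem{Wirsing}
E.~Wirsing.
Approximation mit algebraischen Zahlen beschr\"ankten Grades.
\emph{J. Reine Angew. Math.}, 206:67--77, 1961.

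\end{thebibliography}
\end{document}
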